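# A Tangent-Line Proof of the PAC-Bayes Bound for Few-Shot Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for meta-learning control two dependent errors, one from observing finitely many tasks and one from observing finitely many examples per task. Existing proofs establish a logarithmic bound for each error and then need a further argument to join the two. We prove the few-shot bound of Ding, Chen, Levinboim, Goodman and Soricut using only the inequality $\log u\le u-1$ and one application of Markov's inequality. The proof allows unbounded losses, unequal sample sizes and arbitrary temperatures. It also attains the stated confidence $1-\delta$, where the original argument gives $1-2\delta$. Three details of the printed statement need correction, and we show by counterexamples that none of them can be kept.

## 1 Introduction

A meta-learner uses a collection of observed tasks to prepare a base learner for a new task [2]. In few-shot applications the new task comes with only a handful of examples, while each observed task may have many. Methods such as MAML [4] therefore adapt on a small part of each observed dataset and evaluate the adapted model on more data.

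PAC-Bayesian theory [7] provides guarantees for meta-learning [12, 1, 14], and Ding et al. [3] extended these to the few-shot protocol. Their main result [3, Theorem 4] shows that the within-task complexity is governed by the large observed sample sizes, with no penalty for the small target sample size. Its proof derives a task-level bound, imports an environment-level bound, and intersects the two events. Rothfuss et al. [14] and Rezazadeh [13] avoid this union bound in the setting without subsampling. In exchange, they must handle a joint moment of two dependent random variables.

In this paper we show that both devices are unnecessary. If each logarithm is replaced by a suitable tangent line, the two levels can simply be added, and their dependence plays no role. Section 2 recalls the bound and makes its statement precise. Section 3.1 presents the argument and Theorem 1, whose proof is a single chain of inequalities. Section 3.2 derives explicit constants and recovers the two companion bounds of [3].

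## 2 Preliminaries

We use the notation of [3]. Spaces are standard Borel, maps are measurable, and errors are integrable wherever they are averaged. Divergences and exponential moments may be infinite.

**PAC-Bayes for a Single Task.** Let $l(h,z)$ be a real-valued loss. For a data distribution $D$ and a sample $S=(z_1,\dots,z_m)$, write
$$L(h,D)=\mathbb E_{z\sim D}\,l(h,z),\qquad \hat L(h,S)=\frac1m\sum_{j=1}^m l(h,z_j).$$
A distribution in place of $h$ denotes the average over that distribution. A *base learner* maps a sample $S$ and a prior $P$ on hypotheses to a posterior $Q(S,P)$.

**PAC-Bayes for Few-Shot Meta-Learning.** An *environment* is a distribution over tasks $(D,m)$. The hyper-prior $\mathcal P$ and the hyper-posterior $\mathcal Q$ are distributions over priors. The transfer error in the target environment $T$ is
$$R(P,T)=\mathbb E_{(D,m)\sim T}\,\mathbb E_{S\sim D^m}L(Q(S,P),D),\qquad R(\mathcal Q,T)=\mathbb E_{P\sim\mathcal Q}R(P,T).$$

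Independently for $i=1,\dots,n$, we draw a task $\tau_i=(D_i,m_i)$ from an observed environment $\tilde T$, a sample $S_i\sim D_i^{m_i}$, and a subsample $S_i'\subset S_i$ of size $m_i'$. The size and positions of the subsample are chosen without looking at the examples. Probabilities and unsubscripted expectations refer to this whole experiment. Let $T'$ be the law of $(D_i,m_i')$, and abbreviate $Q_i^P=Q(S_i',P)$.

For $\lambda,\beta>0$, put $\xi=\frac1\lambda+\frac1{n\beta}$. Theorem 4 of [3] asserts that, with probability at least $1-\delta$, every $\mathcal Q$ satisfies
$$
\begin{aligned}
R(\mathcal Q,T)\le{}&\mathbb E_{P\sim\mathcal Q}\Big[\frac1n\sum_{i=1}^n\hat L(Q_i^P,S_i)\Big]+\xi\,D_{KL}(\mathcal Q\|\mathcal P)\\
&+\frac1{n\beta}\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,D_{KL}(Q_i^P\|P)+C,
\end{aligned}\tag{1}
$$
where $C$ does not depend on $\mathcal Q$.

To specify $C$, let $\mathbf h=(h_1,\dots,h_n)$ and define the task-level and environment-level gaps
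$$G_1(\mathbf h)=\frac1n\sum_{i=1}^n\big(L(h_i,D_i)-\hat L(h_i,S_i)\big),\qquad G_2(P)=R(P,T)-\frac1n\sum_{i=1}^nL(Q_i^P,D_i).$$
Their exponential moments are
$$
\begin{aligned}
M_1&=\mathbb E_{P\sim\mathcal P}\,\mathbb E_{\mathbf h\sim P^n}\,e^{n\beta G_1(\mathbf h)}, & K_1&=\log\mathbb E[M_1\mid\tau_1,\dots,\tau_n],\\
M_2&=\mathbb E_{P\sim\mathcal P}\,e^{\lambda G_2(P)}, & K_2&=\log\mathbb E[M_2],
\end{aligned}
$$
and
$$C=\xi\log\frac1\delta+\frac{K_1}{n\beta}+\frac{K_2}{\lambda}.\tag{2}$$

**Corrections to the Printed Statement.** Read literally, the statement in [3] is false in three respects, as Appendix B shows. In each case we follow what the argument of [3] supports.

1. *Moment terms.* That argument arrives at $K_1$ and $K_2$, then rewrites them using one-sample moments averaged over the prior. This moves an expectation through a product, which is not valid. We keep $K_1$ and $K_2$, and give a valid one-sample form in Corollary 2. Morningstar et al. [9] point out a similar problem in single-task bounds.
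2. *The base learner.* It is arbitrary, but it must be fixed before the data are drawn, as in [14].
3. *The environments.* The printed hypotheses match expectations, whereas the proof uses the equality of laws $T'=T$. Our Theorem 1 needs neither assumption. The equality $T'=T$ is what makes $G_2$ centered, so that $K_2$ contains no mismatch penalty.

## 3 Joining the Two Levels of Few-Shot Meta-Learning

### 3.1 A PAC-Bayesian Bound from a Single Event

The customary starting point is the Donsker–Varadhan inequality $\mathbb E_\nu f\le D_{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. Applied at both levels, it gives (1) with the random quantity
$$\frac1{n\beta}\log M_1+\frac1\lambda\log M_2$$
in place of $C$. Here $M_1$ and $M_2$ depend on the same data. Bounding them separately requires a union bound, which turns $\log\frac1\delta$ into $\log\frac2\delta$. Bounding them together requires the expectation of a product of their powers.

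Can we avoid creating this product? Replace $\log M_k$ by its tangent at the Markov threshold $e^{K_k}/\delta$:
$$\log M_k\le K_k+\log\frac1\delta+\big(\delta e^{-K_k}M_k-1\big).$$
With weights $\frac1{n\beta}$ and $\frac1\lambda$, the first two terms on the right add up to exactly $C$. The remainder is linear in $M_1$ and $M_2$, so its mean is known whatever their dependence. Moreover, the tangent inequality can be applied pointwise, before averaging over the posterior. It then does the work of the Donsker–Varadhan inequality as well. This gives the following theorem (proof in Appendix A.1).

**Theorem 1.** *Fix environments $T$ and $\tilde T$, a base learner $Q$, a hyper-prior $\mathcal P$, numbers $\lambda,\beta>0$, and $\delta\in(0,1]$. With probability at least $1-\delta$, inequality (1) holds with the constant (2) simultaneously for all hyper-posteriors $\mathcal Q$.*

The ingredients have earlier sources. The two gaps and the joint distribution of $(P,\mathbf h)$ come from [12, 14, 3]. The linear change of measure implied by $\log u\le u-1$ is the KL case of the variational bound of Nguyen et al. [10], and Ohnishi and Honorio [11] list it as a looser alternative to Donsker–Varadhan. Averaging dependent nonnegative variables of mean at most one is the standard way of merging e-values [15]. Our observation is that the looser inequality, taken at the Markov threshold, loses nothing in (1) and removes the joining argument.

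Table 1 compares the proofs. Its third row is the shortest alternative that we can assemble from known tools. It uses the addition rule for exponential stochastic inequalities ([8, Proposition 10], [5, Proposition 7]), which is already known to save the factor 2 of a union bound.

| Proof | Tool at each level | Joining the levels | Confidence term |
|---|---|---|---|
| Ding et al. [3] | Change of measure by Jensen, and Markov | Union bound | $\xi\log(2/\delta)$ |
| Rothfuss et al. [14], for $S_i'=S_i$ | Donsker–Varadhan | Rescaling, joint moment bound, Markov | $n^{-1/2}\log(1/\delta)$ |
| Using [8, 5] | Donsker–Varadhan | Hölder with tuned exponents, Markov | $\xi\log(1/\delta)$ |
| Theorem 1 | $\log u\le u-1$ | Addition, Markov | $\xi\log(1/\delta)$ |

*Table 1: The steps of each argument and the confidence term it yields.*

### 3.2 Recovering Explicit Constants and the Companion Bounds

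Independence is needed only to evaluate $C$. Define the one-sample log-moments
$$
\begin{aligned}
\psi_1(t;h,D)&=\log\mathbb E_{z\sim D}\,e^{t(L(h,D)-l(h,z))},\\
\psi_2(t;P)&=\log\mathbb E_{(D,m)\sim T'}\,\mathbb E_{S\sim D^m}\,e^{t(R(P,T')-L(Q(S,P),D))}.
\end{aligned}
$$
Factorizing $K_1$ and $K_2$ gives the next result (proof in Appendix A.2).

**Corollary 2.** *Let $\Psi_{1,i}(t)=\sup_h\psi_1(t;h,D_i)$ and $\Psi_2(t)=\sup_P\psi_2(t;P)$. Theorem 1 remains true with $C$ replaced by $C_\Psi+\Delta_\lambda$, where*
$$C_\Psi=\xi\log\frac1\delta+\frac1n\sum_{i=1}^n\frac{m_i}\beta\,\Psi_{1,i}\Big(\frac\beta{m_i}\Big)+\frac n\lambda\,\Psi_2\Big(\frac\lambda n\Big),\tag{3}$$
$$\Delta_\lambda=\frac1\lambda\log\mathbb E_{P\sim\mathcal P}\,e^{\lambda(R(P,T)-R(P,T'))}.$$

Formula (3) is the constant printed in [3], with suprema in place of prior averages. With this correction, all three meta-learning bounds of that paper are special cases:

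- If $T'=T$, then $\Delta_\lambda=0$, which gives the few-shot bound [3, Theorem 4].
- If $S_i'=S_i$, then $T'=\tilde T$, which gives the bound with a mismatch penalty [3, Theorem 3].
- If both hold, we obtain [3, Theorem 2].

Suppose that $T'=T$ and the loss takes values in $[a,b]$. Hoeffding's lemma [6] states that a centered variable $X$ confined to an interval of length $b-a$ satisfies $\log\mathbb Ee^{tX}\le t^2(b-a)^2/8$. Writing $\tilde m$ for the harmonic mean of the $m_i$, we obtain
$$C\le\xi\log\frac1\delta+\frac{(b-a)^2}8\Big(\frac\beta{\tilde m}+\frac\lambda n\Big).$$
Only the full sample sizes appear in this constant, however small the subsamples are.

For unbounded losses, suppose instead that each $\psi_k$ is at most $s_k^2t^2/(2(1-c_kt))$ for $0<t<1/c_k$, uniformly in its other arguments. If $T'=T$, $c_1\beta<\min_i m_i$ and $c_2\lambda<n$, then
$$C\le\xi\log\frac1\delta+\frac1n\sum_{i=1}^n\frac{\beta s_1^2}{2(m_i-c_1\beta)}+\frac{\lambda s_2^2}{2(n-c_2\lambda)}.$$

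## 4 Discussion

The few-shot PAC-Bayesian bound follows from a tangent line and Markov's inequality. The empirical and divergence terms in (1) are exactly those of [3], so the training objectives derived there, including PACMAML, are unaffected by the correction to $C$.

The limitations of the bound remain. The temperatures $\lambda$ and $\beta$ are chosen before the data are seen. Under a shift of environment Theorem 1 still holds, but $K_2$ then depends on the target in a way that the observed tasks alone do not reveal.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Let
$$W=\frac{e^{-K_1}M_1}{n\beta}+\frac{e^{-K_2}M_2}{\lambda},$$
where a term with $K_k=\infty$ is read as zero. This variable is nonnegative, does not involve $\mathcal Q$, and has $\mathbb EW\le\xi$ by the definition of $K_1$ and $K_2$. By Markov's inequality, $\delta W\le\xi$ with probability at least $1-\delta$. Fix any outcome in this event.

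Take any $\mathcal Q$. We may assume that the right side of (1) is finite. Then $K_1$ and $K_2$ are finite, and the densities
$$r=\frac{d\mathcal Q}{d\mathcal P}(P),\qquad q=\prod_{i=1}^n\frac{dQ_i^P}{dP}(h_i)$$
exist, the second for $\mathcal Q$-almost every $P$. Let $\langle\cdot\rangle$ denote the average over $P\sim\mathcal Q$ and, given $P$, independent $h_i\sim Q_i^P$. Under this distribution $r,q>0$ almost surely, so we may set
$$U_1=\frac{\delta\,e^{n\beta G_1-K_1}}{rq},\qquad U_2=\frac{\delta\,e^{\lambda G_2-K_2}}{r}.$$

The terms $L(Q_i^P,D_i)$ cancel in $\langle G_1+G_2\rangle$, leaving the transfer error minus the empirical term of (1). Also $\langle\log r\rangle=D_{KL}(\mathcal Q\|\mathcal P)$ and $\langle\log q\rangle=\sum_i\mathbb E_{P\sim\mathcal Q}D_{KL}(Q_i^P\|P)$. Hence the left side of (1) minus its right side equals
$$
\Big\langle\frac{\log U_1}{n\beta}+\frac{\log U_2}{\lambda}\Big\rangle
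\;\le\;\frac{\langle U_1\rangle-1}{n\beta}+\frac{\langle U_2\rangle-1}{\lambda}
\;\le\;\delta W-\xi\;\le\;0.
$$
The first inequality is $\log u\le u-1$. For the second, dividing by a density turns the posterior average into the prior integral over the set where that density is positive, so $\langle U_k\rangle\le\delta e^{-K_k}M_k$. ∎

*Remarks.* The proof does not use $S_i'\subset S_i$, so it also covers disjoint adaptation and evaluation samples. It applies unchanged if $\mathcal P$ and $\mathcal Q$ are distributions over a measurable family of pairs (prior, base learner). The base learner can therefore be selected from the data when that choice is paid for in $D_{KL}(\mathcal Q\|\mathcal P)$, in the spirit of [16].

### A.2 Proof of Corollary 2

*Proof.* Given the tasks, all examples are independent. Tonelli's theorem therefore gives
$$e^{K_1}=\mathbb E_{P\sim\mathcal P}\,\mathbb E_{\mathbf h\sim P^n}\exp\Big(\sum_{i=1}^nm_i\,\psi_1(\beta/m_i;h_i,D_i)\Big),$$
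so $K_1\le\sum_im_i\Psi_{1,i}(\beta/m_i)$.

The pairs $(D_i,S_i')$ are independent, and each is distributed as $(D,S)$ with $(D,m)\sim T'$ and $S\sim D^m$. Adding and subtracting $R(P,T')$ in $G_2$ gives
$$e^{K_2}=\mathbb E_{P\sim\mathcal P}\exp\Big(\lambda\big(R(P,T)-R(P,T')\big)+n\,\psi_2(\lambda/n;P)\Big),$$
so $K_2\le\lambda\Delta_\lambda+n\Psi_2(\lambda/n)$. Substituting both estimates into (2) yields $C\le C_\Psi+\Delta_\lambda$. ∎

## B Counterexamples to the Literal Statement

These examples justify the corrections in Section 2 and are not used in the proofs. The *printed bound* is (1) with the constant (3), where the suprema are replaced by the prior averages of [3, Appendix A.1]:
$$\Psi^{\rm av}_{1,i}(t)=\log\mathbb E_{P\sim\mathcal P}\mathbb E_{h\sim P}\,e^{\psi_1(t;h,D_i)},\qquad\Psi^{\rm av}_2(t)=\log\mathbb E_{P\sim\mathcal P}\,e^{\psi_2(t;P)}.$$
Throughout, the hypothesis space is $\{0,1\}$, $S_i'=S_i$, and $\delta<1/2$. We write $\mathrm{Ber}(p)$ for the Bernoulli distribution with mean $p$.

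### B.1 Prior-Averaged Moments

Let $z\in\{0,1\}$, $l(h,z)=hz$ and $\tilde T=T$.

*Task level.* Take $n=1$, the fixed task $(\mathrm{Ber}(\frac12),m)$, and $\lambda=\beta=m$. Let $\mathcal P=\mathcal Q$ be concentrated on the prior $\mathrm{Ber}(1/m)$, and let the base learner always return $\mathrm{Ber}(1)$. The task-level divergence is $\log m$, $\Psi_2^{\rm av}=0$, and
$$\Psi^{\rm av}_{1,1}(1)=\log\Big(1+\frac{\cosh(1/2)-1}{m}\Big)\le\frac1m.$$
With $\bar z$ the sample mean, the printed bound implies
$$\frac12-\bar z\le\frac{\log m+1+2\log(1/\delta)}m.$$
The right side is $o(m^{-1/2})$. By the central limit theorem, the probability of this event tends to $\frac12<1-\delta$.

*Environment level.* Take $m_i=1$ and $D_i=\mathrm{Ber}(z_i)$ for independent fair bits $z_1,\dots,z_n$. Let $Q(S,P)=P$, $\lambda=n$ and $\beta=1$. Let $\mathcal P$ give mass $1/n$ to $\mathrm{Ber}(1)$ and the rest to $\mathrm{Ber}(0)$, and let $\mathcal Q$ be concentrated on $\mathrm{Ber}(1)$. Now $\Psi^{\rm av}_{1,i}=0$ and $\Psi_2^{\rm av}(1)\le1/n$, so the printed bound implies
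$$\frac12-\frac1n\sum_{i=1}^nz_i\le\frac{2\log n+1+2\log(1/\delta)}n.$$
The probability of this event also tends to $\frac12$.

### B.2 A Base Learner Chosen After the Data

Let $l(h,z)=h$, and let every data distribution be uniform on $[0,1]$. Let $\mathcal P=\mathcal Q$ be concentrated on $\mathrm{Ber}(0)$, and take $\lambda,\beta$ large enough that $\xi\log(1/\delta)<1$.

Let all sample sizes be one. After seeing the data, choose the base learner that returns $\mathrm{Ber}(0)$ on the $n$ observed samples and $\mathrm{Ber}(1)$ on all others. Its transfer error is 1. Its empirical error, all divergences and all $\Psi^{\rm av}$ terms vanish. The printed bound reads $1\le\xi\log(1/\delta)$, so for every outcome some base learner violates it.

### B.3 Sample Sizes Matched Only in Expectation

Keep the loss, data distribution, $\mathcal P$, $\mathcal Q$, $\lambda$ and $\beta$ of B.2. Let $m_i=m_i'=2$, and let the target size be uniform on $\{1,3\}$, so that the expected sizes agree. Fix the base learner that returns $\mathrm{Ber}(0)$ on samples of size two and $\mathrm{Ber}(1)$ otherwise. The printed bound again reads $1\le\xi\log(1/\delta)$ and fails for every outcome. Theorem 1 remains valid here, since $G_2=1$ and $K_2=\lambda$.
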